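# A Short Proof That Sketches Preserve Correlations Between Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dominant correlations among many data streams can be tracked by applying the Singular Value Decomposition (SVD) to a random sketch of the data. Guha, Gunopulos and Koudas stated, with the proof omitted, that for streams of length $n$ a Gaussian sketch of width $O(\epsilon^{-2}\log n)$ preserves the principal correlation within a factor $1+\epsilon$.

In this paper we show that the statement is false at that width, and we prove all of its conclusions at width $O(\epsilon^{-2}(\rho+\log n))$, where $\rho$ is the stable rank of the data. The added term is necessary. The corrected bound also follows from known covariance estimates, and our contribution is a simpler proof. It passes from one vector to all vectors using only Markov's inequality, the Cauchy–Schwarz inequality and the parallelogram law.

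**Categories and Subject Descriptors:** G.1.3 [Numerical Analysis]: Numerical Linear Algebra

**Keywords:** Sketching, Data Streams, Singular Value Decomposition, Stable Rank

## 1. INTRODUCTION

Routers and sensors often report more measurements than can be stored. An analyst who wants to know which sources move together must then work from a small summary that is updated as the data arrive.

Guha, Gunopulos and Koudas [8] proposed such a summary. They view $m$ streams as the rows of a matrix $A$, maintain $AS^T$ for a random matrix $S$ with few rows, and report the SVD of this product. Their main result, Lemmas 2 and 3 of [8], says that the principal correlation survives. They base it on the Johnson–Lindenstrauss (JL) Lemma. That lemma, however, protects vectors chosen before $S$, and the reported direction depends on $S$.

This difficulty cannot be removed at the stated width. **The result as printed in [8] is false**, and Section 4 gives a counterexample. We therefore prove a corrected result. It has the same conclusions, holds for every real matrix, and enlarges the width only by a term that the counterexample shows to be necessary. For stable rank $O(\log n)$ it is the original statement.

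The idea of the proof is as follows. A typical $S$ distorts only a tiny Gaussian fraction of all vectors. Hence every $x$ of moderate length admits a vector $g$ such that none of $g-x$, $g$, $g+x$ is distorted. The error is a quadratic form, so its values at these three points determine its value at $x$.

## 2. BACKGROUND AND DEFINITIONS

### 2.1 The Stream Model

The streams form a nonzero matrix $A\in R^{m\times n}$ with $m\le n$. A tuple $(i,\tau,\Delta)$ adds $\Delta$ to $A[i][\tau]$. Given $S\in R^{s\times n}$, the *sketch* of width $s$ is $M=AS^T$. It is maintained by adding $\Delta$ times column $\tau$ of $S$ to row $i$ of $M$. The order of the tuples does not affect $M$, so one analysis covers synchronous and asynchronous streams. The streams are fixed independently of $S$.

### 2.2 Correlations and the Claimed Guarantee

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be the singular values of $A$, with orthonormal left singular vectors $\bar u_1,\dots,\bar u_m$. Let $\hat\sigma_i$ and $u_i$ be those of $M$, padded with zero singular values if necessary. In [8] these are called eigenvalues and eigenvectors.

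DEFINITION 1 (STABLE RANK). *For $k\le\operatorname{rank}A$, let $\rho_k=\sum_j\min(1,\sigma_j^2/\sigma_k^2)$. The stable rank is $\rho=\rho_1=\|A\|_F^2/\sigma_1^2$.*

Note that $k\le\rho_k\le\operatorname{rank}A$. The claim of [8] concerns a Gaussian $S$ with $s=O(\epsilon^{-2}\log n)$ and a matrix $A$ with entries of polynomially bounded precision. It says that, with high probability, $\hat\sigma_1$ is within a factor $1+\epsilon$ of $\sigma_1$ and

$$\|\bar u_1^TA\|\le(1+\epsilon)\|u_1^TA\|.\tag{1}$$

If also $\sigma_1=(1+\delta\epsilon)\sigma_2$ with $\delta>4$, it says that

$$\langle u_1,\bar u_1\rangle^2\ge\frac1{(1+\epsilon)^2}-\frac1\delta.\tag{2}$$

An extension to several eigenvectors is announced there without a statement.

### 2.3 Earlier Approximation Bounds

Covering the row space of $A$ by a net gives a width proportional to the rank. This approach goes back to Sarlós [14], and Gilbert, Park and Wakin [7] use it to approximate singular values and vectors. The rank, however, can equal $m$ even for strongly correlated streams.

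Bounds in terms of $\rho$ come from estimating $\|MM^T-AA^T\|$. Magen and Zouzias [12] obtained width $O(\rho/\epsilon^4)$. The optimal width $O(\rho/\epsilon^2)$ has several proofs.

- Koltchinskii and Lounici [11] use generic chaining.
- Van Handel [15] bounds the expectation by Gaussian comparison. A separate concentration inequality then gives the tail.
- Cohen, Nelson and Woodruff [5] establish moment bounds for subspace embeddings, cut the spectrum into blocks, and sum over pairs of blocks.
- Zhivotovskiy [16], building on Catoni and Giulini [3], uses the duality between entropy and moment generating functions, with truncated Gaussian measures.

The last proof is the closest to ours. We share with it the Gaussian perturbation of the test vector and the Markov bound on the size of that perturbation. We replace its entropy and exponential moment calculations by a union bound over four events. Recovering a value at an arbitrary point from values at random points is the self-correction idea of Blum, Luby and Rubinfeld [2]. See [1] for its use with polynomials under Gaussian measure.

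## 3. SVD OF THE SKETCH

We first extend the JL guarantee from one vector to all vectors. We then treat the principal eigenvalue, the principal eigenvector, and the top $k$ of each.

DEFINITION 2 (JL MATRIX). *A random matrix $S$ is $(\alpha,p)$-JL if, for each fixed $y$,*
$$\Pr\big[\,\big|\|Sy\|^2-\|y\|^2\big|>\alpha\|y\|^2\,\big]\le p.$$

Call $S$ *Gaussian* if its entries are independent $N(0,1/s)$ variables. We include the standard proof of the following fact [9, 10].

LEMMA 1 (JL LEMMA). *For $0<\alpha\le1$, a Gaussian $S$ is $(\alpha,2e^{-s\alpha^2/8})$-JL.*

PROOF. For a unit vector $y$, the variable $Z=s\|Sy\|^2$ is chi-squared with $s$ degrees of freedom. For $|\lambda|\le1/4$ we have $\mathbb E e^{\lambda(Z-s)}=e^{-\lambda s}(1-2\lambda)^{-s/2}\le e^{2s\lambda^2}$. Apply Markov's inequality with $\lambda=\pm\alpha/4$. ∎

If a distribution $P'$ has density $L$ with respect to a distribution $P$, then Cauchy–Schwarz gives

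$$P'(B)=\mathbb E_P[L\mathbf 1_B]\le\sqrt{\mathbb E_P[L^2]\,P(B)}.\tag{3}$$

Let $g$ be a standard Gaussian vector. The law of $g+x$ has density $L(z)=e^{\langle x,z\rangle-\|x\|^2/2}$ with respect to that of $g$, and $\mathbb E L(g)^2=e^{\|x\|^2}$. Thus

$$\Pr[g+x\in B]\le\sqrt{e^{\|x\|^2}\Pr[g\in B]}.\tag{4}$$

For $x\in R^m$, define the quadratic forms
$$F(x)=\|x^TA\|^2,\qquad Q(x)=\|x^TM\|^2-\|x^TA\|^2.$$
The next lemma is the whole of the new argument.

LEMMA 2 (ALL VECTORS). *Let $S$ be $(\alpha,p)$-JL and let $t>0$. With probability at least $1-36e^tp$, every $x\in R^m$ satisfies*
$$|Q(x)|\le\alpha\Big(F(x)+\frac{4\|A\|_F^2}{t}\|x\|^2\Big).$$

PROOF. Let $B=\{z:|Q(z)|>\alpha F(z)\}$, and let $g\in R^m$ be a standard Gaussian vector independent of $S$. Each fixed $z$ lies in $B$ with probability at most $p$, so $\mathbb E_S\Pr_g[g\in B]\le p$. By Markov's inequality, with probability at least $1-36e^tp$ the matrix $S$ satisfies
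$$\Pr\nolimits_g[g\in B]<e^{-t}/36.$$

Fix such an $S$. By homogeneity it suffices to treat an arbitrary $x$ with $\|x\|^2=t$. By (4), each of $g-x$, $g$, $g+x$ lies in $B$ with probability less than $1/6$. Since $\mathbb EF(g)=\|A\|_F^2$, the event $F(g)>2\|A\|_F^2$ has probability at most $1/2$. Hence some $g$ avoids all four events. For this $g$, the parallelogram law for $Q$ and then for $F$ gives
$$\begin{aligned}
2|Q(x)|&=|Q(g+x)+Q(g-x)-2Q(g)|\\
&\le\alpha\big(F(g+x)+F(g-x)+2F(g)\big)\\
&=\alpha\big(2F(x)+4F(g)\big)\le2\alpha\big(F(x)+4\|A\|_F^2\big).\qquad∎
\end{aligned}$$

The condition imposed on $S$ does not mention $x$. The conclusion therefore applies to vectors computed from the sketch.

#### The Single Eigenvalue Case

THEOREM 1. *Let $0<\epsilon,\beta\le1$, and let $S$ be Gaussian with*
$$s\ge800\,\epsilon^{-2}\big(4\rho+\ln(72/\beta)\big).$$
*With probability at least $1-\beta$, both $\hat\sigma_1^2$ and $\|u_1^TA\|^2$ lie between $\sigma_1^2/(1+\epsilon)$ and $(1+\epsilon)\sigma_1^2$. In particular, (1) holds.*

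PROOF. Apply Lemmas 1 and 2 with $\alpha=\epsilon/10$ and $t=4\rho$. Except with probability $72e^{4\rho-s\epsilon^2/800}\le\beta$, we have $|Q(x)|\le2\alpha\sigma_1^2$ on the unit sphere. The maxima of $F$ and $F+Q$ on that sphere are $\sigma_1^2$ and $\hat\sigma_1^2$, so these differ by at most $2\alpha\sigma_1^2$. Also
$$\sigma_1^2\ge F(u_1)=\hat\sigma_1^2-Q(u_1)\ge(1-4\alpha)\sigma_1^2.$$
Both claims follow because $1-4\alpha\ge1/(1+\epsilon)$. ∎

Taking $\beta=n^{-c}$ for any constant $c>0$ gives width $O(\epsilon^{-2}(\rho+\log n))$. No assumption on the precision of the entries is needed.

#### The Single Eigenvector Case

Under a separation assumption, a direction that is nearly optimal must be close to $\bar u_1$. This step is the same as in [8].

COROLLARY 1. *If $\sigma_1\ge(1+\delta\epsilon)\sigma_2$ with $\delta>1$, then (2) holds on the event of Theorem 1.*

PROOF. Put $c=\langle u_1,\bar u_1\rangle$. Expanding $u_1$ in the basis $\{\bar u_j\}$ gives
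$$\frac1{1+\epsilon}\le\frac{F(u_1)}{\sigma_1^2}\le c^2+(1-c^2)\frac{\sigma_2^2}{\sigma_1^2}\le\frac{1+\delta\epsilon c^2}{1+\delta\epsilon}.$$
Therefore $c^2\ge(1-1/\delta)/(1+\epsilon)$, which implies (2). ∎

This completes the proof of the corrected main result.

#### The Case of Several Eigenvalues and Eigenvectors

For the extension announced in [8], we combine Lemma 2 with two standard devices: ridge rescaling (see, for example, [4]) and a residual estimate in the manner of Davis and Kahan [6].

THEOREM 2. *Let $k\le\operatorname{rank}A$, and replace $\rho$ by $\rho_k$ in the hypothesis of Theorem 1. With probability at least $1-\beta$, the following hold for all $i\le k$.*

*(a) Both $\hat\sigma_i^2$ and $\|u_i^TA\|^2$ lie between $\sigma_i^2/(1+\epsilon)$ and $(1+\epsilon)\sigma_i^2$.*

*(b) If $\delta>0$ and $|\sigma_j-\sigma_i|\ge\delta\epsilon\sigma_i$ for all $j\ne i$, then $\langle u_i,\bar u_i\rangle^2\ge1-1/\delta^2$.*

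PROOF. Let $\alpha=\epsilon/10$ and $D=(AA^T+\sigma_k^2I)^{1/2}$. Then
$$\|D^{-1}A\|_F^2=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\sigma_k^2}\le\rho_k.$$
Apply Lemma 2 to $D^{-1}A$ with $t=4\rho_k$, and evaluate its conclusion at $Dx$. With probability at least $1-\beta$, all $x$ satisfy

$$|Q(x)|\le\alpha\big(F(x)+\|Dx\|^2\big)=\alpha\big(2F(x)+\sigma_k^2\|x\|^2\big)\le2\alpha\|Dx\|^2.\tag{5}$$

(a) By (5), $MM^T$ lies between $(1-2\alpha)AA^T-\alpha\sigma_k^2I$ and $(1+2\alpha)AA^T+\alpha\sigma_k^2I$ in the semidefinite order. The min-max principle gives $|\hat\sigma_i^2-\sigma_i^2|\le3\alpha\sigma_i^2$. Using (5) at $u_i$, we then get $|F(u_i)-\sigma_i^2|\le2\alpha F(u_i)+4\alpha\sigma_i^2$. So both $\hat\sigma_i^2/\sigma_i^2$ and $F(u_i)/\sigma_i^2$ lie in
$$\Big[\frac{1-4\alpha}{1+2\alpha},\frac{1+4\alpha}{1-2\alpha}\Big]\subseteq\Big[\frac1{1+\epsilon},1+\epsilon\Big],$$
where the inclusion uses $\alpha\le1/10$.

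(b) Let $E=MM^T-AA^T$ and $c_j=\langle u_i,\bar u_j\rangle$. By (5), $\|D^{-1}ED^{-1}\|\le2\alpha$. By (a), $\|Du_i\|^2\le3\sigma_i^2$. Hence
$$\sum_j\frac{(\hat\sigma_i^2-\sigma_j^2)^2}{\sigma_j^2+\sigma_k^2}\,c_j^2=\|D^{-1}Eu_i\|^2\le12\alpha^2\sigma_i^2.$$
Part (a) also gives $(\hat\sigma_i+\sigma_j)^2\ge(\sigma_k^2+\sigma_j^2)/2$, so $\sum_j(\hat\sigma_i-\sigma_j)^2c_j^2\le(5\alpha\sigma_i)^2$. Since $|\hat\sigma_i-\sigma_i|\le3\alpha\sigma_i$ and $\sum_jc_j^2=1$, the triangle inequality yields
$$\sum_j(\sigma_i-\sigma_j)^2c_j^2\le(8\alpha\sigma_i)^2\le\epsilon^2\sigma_i^2.$$
The left side is at least $\delta^2\epsilon^2\sigma_i^2(1-c_i^2)$. ∎

### 3.1 Discussion

The Gaussian vector $g$ appears only in the analysis, and the distribution of $S$ enters only through Lemma 1. Thus Theorem 2, and Theorem 1 when $k=1$, hold for every $(\epsilon/10,\ \beta e^{-4\rho_k}/36)$-JL matrix. We need neither independent rows, as in [11, 15, 16], nor a moment hypothesis, as in [5, Theorem 1]. This is useful for streams, where $S$ is generated from hash functions.

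Lemma 2 also shows what remains true for arbitrary $A$ at the original width $O(\epsilon^{-2}\log n)$. For $n\ge2$, take $t=\ln n$ and $p=n^{-3}/36$ in the proof of Theorem 1. With probability at least $1-n^{-2}$, both $\hat\sigma_1^2$ and $\|u_1^TA\|^2$ differ from $\sigma_1^2$ by at most
$$\epsilon\big(\sigma_1^2+\|A\|_F^2/\ln n\big).$$

### 3.2 Recomputations

To cover $T$ fixed states of the stream, use their largest stable rank and replace $\beta$ by $\beta/T$.

As observed in [8], the SVD need not be recomputed after every tuple. Suppose the conclusion of Theorem 1 holds for $A$, and later tuples with $\sum|\Delta|\le\epsilon\sigma_1$ turn $A$ into $A'$. Then $\|A'-A\|\le\epsilon\sigma_1$, so $\|u_1^TA'\|\ge(1-2\epsilon)\sigma_1$ and $\|A'\|\le(1+\epsilon)\sigma_1$. The old vector therefore satisfies $\|u_1^TA'\|\ge(1-3\epsilon)\|A'\|$. We do not examine the separate storage bound for sliding windows in [8].

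## 4. THE STABLE RANK IS NECESSARY

It is known that sample eigenvectors can miss a weak spike in high dimension [13]. Inequality (3) gives a short finite version of this phenomenon.

THEOREM 3. *Let $0<\epsilon\le1/20$, $\theta=1+5\epsilon$ and $2\le m\le n$. Let $A$ be the $m\times m$ matrix $\operatorname{diag}(\theta,1,\dots,1)$, padded with zero columns. For a Gaussian $S$, under any nonzero scaling, the probability that (1) holds, or that (2) holds with $\delta=5$, is at most*
$$2\exp(48\epsilon^2s-m/10).$$

PROOF. Put $c=\langle u_1,\bar u_1\rangle$, and suppose $c^2<1/2$. Then (2) fails, since its right side exceeds $0.7$. Also $F(u_1)<(1+\theta^2)/2\le(1+3\epsilon)^2$ and $(1+\epsilon)(1+3\epsilon)<\theta$, so (1) fails. It remains to bound $\Pr[c^2\ge1/2]$.

Scaling $S$ does not change $u_1$. We may thus assume that $M$ has independent centered Gaussian entries, with variance $\theta^2$ in the first row and $1$ elsewhere. Call this law $P'$, and let $P$ be the law with all variances equal to $1$. Under both laws, $u_1$ is almost surely unique up to sign.

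Under $P$, the direction of $u_1$ is uniform by rotation invariance. With $g$ a standard Gaussian vector,
$$P[c^2\ge\tfrac12]=\Pr\Big[g_1^2\ge\sum_{j>1}g_j^2\Big]\le\mathbb E\,e^{(g_1^2-\sum_{j>1}g_j^2)/4}=\sqrt3\,(2/3)^{m/2}\le2e^{-m/5}.$$

The density $L$ of $P'$ with respect to $P$ is the product of $\theta^{-1}e^{(1-\theta^{-2})z^2/2}$ over the $s$ entries $z$ of the first row. Put $\eta=\theta^2-1$, so that $\eta^2\le128\epsilon^2<1/3$. A Gaussian integral gives
$$\mathbb E_P[L^2]=(1-\eta^2)^{-s/2}\le e^{3\eta^2s/4}\le e^{96\epsilon^2s}.$$
Now apply (3). ∎

Take $\epsilon=1/20$, $m=\lceil\sqrt n\,\rceil$ and any $s=O(\log n)$. The entries of $4A$ are $0$, $4$ and $5$, so the precision assumption of [8] holds. Yet (1) and (2) both fail with probability tending to $1$. The eigenvalue estimate fails too: $\hat\sigma_1^2$ is at least the squared length of the first column of $M$, which concentrates around $m/s\to\infty$.

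The matrices of Theorem 3 have $m/2\le\rho\le m$. For $m\ge20$, success with probability $1/2$ therefore requires $s=\Omega(\rho/\epsilon^2)$, which matches Theorem 1.

## 5. CONCLUSIONS

We revisited the guarantee behind sketch-based detection of correlations between streams. It fails at the width stated in [8], and it holds once $O(\rho/\epsilon^2)$ columns are added. This correction is optimal in the worst case, up to a constant factor. The proof reduces every direction to three random ones, and so applies to any sketch that preserves a single fixed vector with sufficiently high probability.
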